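# Finite Size Effects in Separable Recurrent Neural Networks up to and at Saturation

Claude

*Autonomous unpublished manuscript*

PACS: 87.30, 05.20

**Abstract.** We give a rigorous theory of finite size effects for separable networks of $N$ binary neurons with sequential dynamics and $p\le\alpha_0N$ random patterns, for any fixed $\alpha_0$. We assume positive temperature, finite times, independent and identically distributed site data, and an embedding matrix of bounded norm, which need not be symmetric. At every such load the thermal fluctuations of the overlaps and their centred frozen corrections are of order $N^{-1/2}$. After rescaling they are independent and Gaussian, up to an error $O(N^{-1/2}\log N)$ on smooth test functions. The Ornstein-Uhlenbeck description known for fixed $p$ holds for all $p=o(N)$, apart from a deterministic shift of the overlaps of order at most $p/N$. We calculate this shift, which is negligible for $p=o(\sqrt N)$. The Hopfield model shows that neither threshold can be improved.

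**Contents.** 1 Introduction. 2 Response to Single-Site Changes. 3 Gaussian Statistics at Arbitrary Load. 4 Description via a Linear Process. 5 Application to the Hopfield Model. 6 Application to a Model without Detailed Balance. 7 Discussion.

## 1 Introduction

The statistical mechanics of networks which store $p$ patterns in the couplings of $N$ spins goes back to [1, 2], and has always distinguished two regimes. With few patterns the overlaps obey closed deterministic laws, whose usual derivation requires $p\ll\sqrt N$ [3]. At saturation, where $p$ is proportional to $N$, the interference of the patterns contributes a finite amount to each local field. The infinite system is then described by path integral equations with memory [3, 4].

Castellanos, Coolen and Viana [5] calculated the leading finite size effects in separable networks with fixed $p$. By truncating the Kramers-Moyal expansion they obtained an Ornstein-Uhlenbeck process, containing thermal fluctuations and frozen, sample-dependent corrections. They regarded a corresponding theory at saturation as premature. Rigorous fluctuation theorems of the fixed-$p$ type can be found in [6, 7]. For the Gibbs measure of the Hopfield model, a central limit theorem with growing $p$ is due to Gentz [8]. Bovier and Gayrard [9] extended it to all $p=o(N)$, and rates are given in [10]. For dynamics with couplings of size $N^{-1/2}$ there are rigorous mean-field limits [11, 12] and, for asymmetric Langevin spin glasses, concentration estimates and convergence rates [13]. We know of no published result which determines the law of the dynamical overlap fluctuations at saturation.

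The aim of this paper is to remove the restriction to fixed $p$, at positive temperature and on finite time-scales. Under the assumptions of section 2.1 we prove the following.

* For every $p\le\alpha_0N$ both types of finite size effect are asymptotically Gaussian, with an error that is optimal up to a logarithm (Theorem 1). We need neither detailed balance nor a small load or a high temperature.
* For $p=o(N)$ they coincide with those of [5], apart from an explicit deterministic shift which can be dropped if $p=o(\sqrt N)$ (Theorem 2).
* In the Hopfield model the shift cannot be dropped at $p\asymp\sqrt N$, and the Ornstein-Uhlenbeck covariance is incorrect at $p\asymp N$ (section 5).

At saturation we do not obtain the mean or the covariances in closed form.

Our method avoids solving the infinite system. We show instead that the second-order response of an overlap to changes at single sites is a matrix of small norm. The principle that a small Hessian implies Gaussian behaviour, and the resampling identity of section 3.2, are due to Chatterjee [14]. Deriving variance bounds from gradient bounds follows Bakry and Émery [15]; see [16] for recent Poincaré inequalities for disordered spin systems in equilibrium. We also use a cavity argument in the spirit of [12, 17], and the classical coupling to independent particles [18].

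## 2 Response to Single-Site Changes

### 2.1 Model Definitions and Assumptions

The network consists of $N\ge2$ spins $\sigma_i\in\{-1,1\}$. With $\phi(h)=\tanh\beta h$, spin $i$ flips at rate $w_i$, where
$$w_i=\tfrac12[1-\sigma_i\phi(h_i)],\qquad h_i=\sum_jJ_{ij}\sigma_j+\theta_i,\qquad J_{ij}=\frac{1-\Delta\delta_{ij}}N\,\xi_i\cdot A\xi_j .$$
Here $\xi_i\in\{-1,1\}^p$ holds the pattern components at site $i$, $A$ is a deterministic real $p\times p$ matrix, and $\Delta\in\{0,1\}$. The vector of overlaps is $m=N^{-1}\sum_i\xi_i\sigma_i$. We assume throughout:

* The triples $z_i=(\xi_i,\theta_i,\sigma_i(0))$ are independent and identically distributed, with $\xi_i$ uniform on $\{-1,1\}^p$. The three entries may be dependent, and their law may vary with $N$.
* We have $0<\beta<\infty$, $\alpha=p/N\le\alpha_0$, $\|A\|\le a_0$ and $\mathbb E\theta_i^2\le a_0$. All times lie in $[0,t_*]$.

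We call $z=(z_1,\dots,z_N)$ the sample. Brackets $\langle\cdot\rangle$ average over the dynamics at fixed sample, and $\mathbb E$ averages over everything. The Euclidean, maximum and operator norms are written $|\cdot|$, $|\cdot|_\infty$ and $\|\cdot\|$. Constants $C$, and those implied by $O(\cdot)$, depend only on $\beta,\alpha_0,a_0,t_*$ and, in section 3, on the number $n$ of overlaps observed.

We will also write $w_i=\psi(y_i)$, with $y_i=\sigma_ih_i$ and $\psi(y)=(1+e^{2\beta y})^{-1}$.

### 2.2 Moves and Their Matrices

We want to treat flipping a spin and redrawing a site in the same way. Take four independent copies $z_i^c$ of each $z_i$, labelled by $c\in\mathbb Z_2^2$, with $z_i^0=z_i$. A state $x$ assigns to each site a pair $x_i=(c_i,\pi_i)\in\mathbb Z_2^2\times\mathbb Z_2$. It describes the network in which site $i$ carries $\xi_i^{c_i}$, $\theta_i^{c_i}$ and the spin $(-1)^{\pi_i}\sigma_i^{c_i}(0)$. An *observable* is a bounded measurable function of $(\xi_i,\theta_i,\sigma_i)_{i\le N}$, regarded in this way as a function of $x$.

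A *move* $a$ adds a given element of $\mathbb Z_2^3$ to $x$ at one site, denoted $[a]$. There are $8N$ moves, including the trivial ones. They act on functions by commuting involutions $F_a$. We put $\nabla_a=F_a-1$, so that
$$\nabla_a(fg)=(F_af)\nabla_ag+(\nabla_af)g. \tag{1}$$
The move which flips spin $i$ is denoted by $i$, and $\bar a$ denotes $a$ followed by the flip at $[a]$. The dynamics $X_t$ starts from $x=0$ and has generator $\mathcal L=\sum_iw_i\nabla_i$. Averages for the dynamics started from $x$ at time $s$ are written $\langle\cdot\rangle_{s,x}$.

A $k\times p$ matrix of independent symmetric signs has norm at most $C(\sqrt k+\sqrt p+\lambda)$ with probability at least $1-2e^{-\lambda^2}$ [19]. Hence, for suitable $C$, the event
$$\Omega=\Big\{\sum_{i,c}(v\cdot\xi_i^c)^2\le CN|v|^2\ \text{ for all }v\in\mathbb R^p\Big\}$$
has probability at least $1-2e^{-N}$. *All pointwise bounds below are made on $\Omega$.* Whenever we average such a bound over samples, the quantity concerned is everywhere bounded by a fixed power of $N$, so the complement of $\Omega$ is negligible.

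We use four standard facts about matrices.

* (M1) The entrywise product obeys $\|B\circ B'\|\le\|B\|\|B'\|$.
* (M2) The norm is at most the largest absolute row or column sum. In particular, a matrix with entries $O(B_{ab}^2)$ has norm $O(\|B\|^2)$.
* (M3) Deleting the blocks whose two indices belong to the same site at most doubles the norm.
* (M4) For vectors in a Hilbert space, $|\sum_{ab}B_{ab}(\zeta_a,\zeta'_b)|\le\|B\|(\sum_a|\zeta_a|^2)^{1/2}(\sum_b|\zeta'_b|^2)^{1/2}$.

For $j=[a]\ne i$ define
$$\kappa_{ia}=\nabla_ay_i=\frac{\sigma_i}N\,\xi_i\cdot Ad_a,\qquad d_a=\nabla_a(\xi_j\sigma_j),$$
and put $\kappa_{ia}=0$ for $[a]=i$. The definition of $\Omega$ and (M3) give $\|\kappa\|\le C$. Let
$$W_{ia}=\psi(y_i+\kappa_{ia})-\psi(y_i)=\psi'(y_i)\kappa_{ia}+O(\kappa_{ia}^2). \tag{2}$$
By (M2), $\|W\|\le C$. The matrix $(\nabla_aw_i)$ differs from $W$ only in its bounded same-site entries, so it too has norm at most $C$. The same argument applies to $(F_aW_{[a]b})$, in which each row merely uses other data for its own site. Therefore $W'_{ab}=\nabla_aW_{[a]b}$ also satisfies $\|W'\|\le C$.

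For $\Psi=\psi$ and for $\Psi=\log\psi$, the derivative $\Psi''$ is a Schwartz function. Thus $\Psi''(y)=\int d\omega\,\rho_\Psi(\omega)e^{\mathrm i\omega y}$ with $\rho_\Psi$ rapidly decreasing. This factorises second differences:
$$\begin{aligned}\Lambda^\Psi_{iab}&:=\Psi(y_i+\kappa_{ia}+\kappa_{ib})-\Psi(y_i+\kappa_{ia})-\Psi(y_i+\kappa_{ib})+\Psi(y_i)\\&=\int d\omega\,\rho_\Psi(\omega)\,e^{\mathrm i\omega y_i}E^\omega_{ia}E^\omega_{ib},\qquad E^\omega_{ia}=\int_0^{\kappa_{ia}}dy\,e^{\mathrm i\omega y}.\end{aligned} \tag{3}$$
Here $|E^\omega_{ia}|\le|\kappa_{ia}|$ and $|E^\omega_{ia}-\kappa_{ia}|\le|\omega|\kappa_{ia}^2$, so $\|E^\omega\|\le C(1+|\omega|)$.

### 2.3 Changes of Measure

Let $\varepsilon(x)\in\mathbb R^N$ satisfy $\sup_x|\varepsilon(x)|\le C$. On $[s,t]$, the process with rates $\psi(y_i+\varepsilon_i)$ has a density $Z$ with respect to the original one, given by
$$\log Z=\sum_i\int_s^t\Big\{\log\frac{\psi(y_i+\varepsilon_i)}{\psi(y_i)}\,dn_i(\tau)-[\psi(y_i+\varepsilon_i)-\psi(y_i)]\,d\tau\Big\}. \tag{4}$$
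Here $n_i$ counts the flips of spin $i$, and the integrands are evaluated at $X_{\tau-}$.

Since $|(\log\psi)'|\le2\beta$, the ratios $\lambda_i=\psi(y_i+\varepsilon_i)/\psi(y_i)$ obey $|\log\lambda_i|\le2\beta|\varepsilon_i|$. For real $k$ the drift of $Z^k$ is therefore $Z^k\sum_iw_i[\lambda_i^k-1-k(\lambda_i-1)]\le C_kZ^k$, and hence
$$\langle Z^k\rangle_{s,x}\le C_k. \tag{5}$$

We write $\mathcal L^a,Z^a$ for the generator and density belonging to $\varepsilon_i=\kappa_{ia}$, and $\mathcal L^{ab},Z^{ab}$ for those belonging to $\varepsilon_i=\kappa_{ia}+\kappa_{ib}$. The next lemma allows each entry of a matrix to be averaged with its own dynamics.

**Lemma 1.** *On $\Omega$, for every matrix $B$ depending on the path on $[s,t]$, the matrix with entries $\langle Z^{ab}B_{ab}\rangle_{s,x}$ has norm at most $C\langle\|B\|^2\rangle_{s,x}^{1/2}$.*

*Proof.* By (4), $Z^{ab}=Z^aZ^be^{I_{ab}}$ with
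$$I_{ab}=\sum_i\int_s^t\big(\Lambda^{\log\psi}_{iab}\,dn_i-\Lambda^\psi_{iab}\,d\tau\big).$$
For a given path, take the direct sum over $i$ of the $L^2$ spaces of the measures $|\rho_{\log\psi}|\,d\omega\,dn_i$ and $|\rho_\psi|\,d\omega\,d\tau$. By (3), $I_{ab}$ is an inner product $(\zeta_a,\zeta'_b)$ in this space, with
$$|\zeta_a|^2,\ |\zeta'_a|^2\le\Upsilon_a:=C\sum_i\int_s^t\kappa_{ia}^2\,(dn_i+d\tau).$$
Since $\sum_i\kappa_{ia}^2\le C$, the drift of $e^{4\Upsilon_a}$ is at most $Ce^{4\Upsilon_a}$. Thus $\langle e^{4\Upsilon_a}\rangle_{s,x}\le C$.

Now $e^{I_{ab}}$ is the inner product of $\bigoplus_k\zeta_a^{\otimes k}/\sqrt{k!}$ and $\bigoplus_k\zeta_b'^{\otimes k}/\sqrt{k!}$, whose squared norms are at most $e^{\Upsilon_a}$ and $e^{\Upsilon_b}$. For unit vectors $v,v'$, (M4) gives
$$\Big|\sum_{ab}v_av'_bZ^{ab}B_{ab}\Big|\le\|B\|\sqrt{\Pi(v)\Pi(v')},\qquad\Pi(v)=\sum_av_a^2(Z^a)^2e^{\Upsilon_a}.$$
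Jensen's inequality, Cauchy-Schwarz and (5) give $\langle\Pi(v)^2\rangle_{s,x}\le C$. Hölder's inequality completes the proof. ∎

### 2.4 First-Order Response and a Variance Inequality

Fix an observable $f$ and a time $t$. For $s\le t$ define
$$u(s,x)=\langle f(X_t)\rangle_{s,x},\qquad g_a=\nabla_au,\qquad H_{ab}=\nabla_a\nabla_bu .$$
Since $H_{aa}=-2g_a$, we have $|g|_\infty\le\|H\|$. Conversely, each entry of $H$ with $[a]=[b]$ is at most $3|g|_\infty$ in modulus.

Apply $\nabla_a$ to the backward equation $\partial_su+\sum_iw_ig_i=0$. For $i\ne[a]$, (1) gives $\nabla_a(w_ig_i)=(F_aw_i)\nabla_ig_a+W_{ia}g_i$. For $i=[a]$ we have $F_ag_i=g_{\bar a}-g_a$, so
$$\nabla_a(w_ig_i)=w_i\nabla_ig_a+r_a,\qquad r_a=(\nabla_aw_{[a]})(g_{\bar a}-g_a). \tag{6}$$
It follows that $(\partial_s+\mathcal L^a)g_a=-(W^Tg)_a-r_a$. We solve this equation by Duhamel's formula, express the averages through $Z^a$, and use (5) with Cauchy-Schwarz:
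$$g_a(s,x)^2\le C\langle(\nabla_af)^2(X_t)\rangle_{s,x}+C\int_s^td\tau\,\big\langle[(W^Tg)_a^2+r_a^2](\tau,X_\tau)\big\rangle_{s,x}. \tag{7}$$
Sum over $a$, and use $|W^Tg|+|r|\le C|g|$. The Markov property and Gronwall's lemma yield
$$|g(s,x)|^2\le C\langle|\nabla f(X_t)|^2\rangle_{s,x}. \tag{8}$$

At fixed sample, the variance of $f(X_t)$ equals $\int_0^tds\,\langle\sum_iw_ig_i^2(s,X_s)\rangle$. The variance over samples of $\langle f(X_t)\rangle=u(0,0)$ is at most $\frac12\mathbb E|g(0,0)|^2$ by the Efron-Stein inequality, because redrawing $z_i$ is a move. Inserting (8) into both expressions gives:

**Lemma 2.** *For every observable $f$,*
$$\operatorname{Var}f(X_t)\le C\,\mathbb E\big[1_\Omega|\nabla f(X_t)|^2\big]+CNe^{-N}\sup f^2 .$$

### 2.5 Second-Order Response of an Overlap

Now let $f=\sqrt N\,v\cdot m$ with $|v|=1$. Then $|\nabla f|\le C$ on $\Omega$, so (8) gives $|g(s,x)|\le C$ for all $s$ and $x$. Hoeffding's inequality and a union bound give
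$$\mathbb E\sup_x|\nabla f|_\infty^4\le CN^{-2}\log^2N. \tag{9}$$
We show in three steps that $\|H\|$ obeys the same bound along the trajectory.

*Step 1: the equation for $H$.* Let $[a]\ne[b]$, and write $\Lambda=\Lambda^\psi$. For $i\notin\{[a],[b]\}$ we have $F_aF_by_i=y_i+\kappa_{ia}+\kappa_{ib}$. Two applications of (1) give
$$\nabla_a\nabla_b(w_ig_i)=\psi(y_i+\kappa_{ia}+\kappa_{ib})\nabla_iH_{ab}+W_{ia}H_{ib}+W_{ib}H_{ia}+\Lambda_{iab}(g_i+H_{ia}+H_{ib}).$$
For $i=[a]$ we have $\kappa_{ia}=W_{ia}=\Lambda_{iab}=0$. Applying $\nabla_b$ to (6) then gives the same formula with the extra term $\nabla_br_a$. The case $i=[b]$ is symmetric. Hence $(\partial_s+\mathcal L^{ab})H_{ab}=-S_{ab}$, where
$$S_{ab}=\sum_i\big[W_{ia}H_{ib}+W_{ib}H_{ia}+\Lambda_{iab}(g_i+H_{ia}+H_{ib})\big]+\nabla_br_a+\nabla_ar_b .$$
We set $S_{ab}=0$ for $[a]=[b]$, and claim that $\|S\|\le C\|H\|$. By (M3) we may disregard this deletion.

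The terms containing $W$ are matrix products. By (3), the terms containing $\Lambda$ are integrals against $\rho_\psi$ of
$$(E^\omega)^T\operatorname{diag}(e^{\mathrm i\omega y_i}g_i)E^\omega,\qquad(E^\omega)^T\operatorname{diag}(e^{\mathrm i\omega y_i})\,(E^\omega_{ib}H_{ib})_{i,b},$$
and of the transpose of the latter. By (M1) these have norm at most $C(1+|\omega|)^2\|H\|$. Finally,
$$\nabla_br_a=(\nabla_aw_{[a]}+W'_{ab})(H_{\bar ab}-H_{ab})+W'_{ab}(g_{\bar a}-g_a),$$
which has norm at most $C\|H\|$, again by (M1). This proves the claim.

Since $f$ is a sum of single-site terms, $H_{ab}(t,\cdot)=0$ for $[a]\ne[b]$. We bound this part of $H$ by Duhamel's formula and Lemma 1, and the same-site part by (7). The result is
$$\|H(s,x)\|^2\le C\sup_{x'}|\nabla f(x')|_\infty^2+C\int_s^td\tau\,\big\langle[\,\|H\|^2+|W^Tg|_\infty^2\,](\tau,X_\tau)\big\rangle_{s,x}. \tag{10}$$

*Step 2: isolating one pattern vector.* Define
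$$V_j(x)=\frac1N\sum_{i\ne j}\sigma_i\psi'(y_i)g_i\,A^T\xi_i .$$
As $|g|\le C$, we have $|V_j(x)|\le CN^{-1/2}$ for all $x$. By (2), $(W^Tg)_a=d_a\cdot V_{[a]}+O(|g|_\infty)$.

For each pair $(j,c)$ choose a label $c'\ne c$, and let $x^{jc}$ be $x$ with $x_j$ reset to $(c',0)$. This state differs from $x$ by a move $b$ at site $j$. By (1),
$$\xi_j^c\cdot[V_j(x^{jc})-V_j(x)]=\sum_{i\ne j}\frac{\xi_i\cdot A\xi_j^c}N\big[O(|H_{ib}|)+O(|\kappa_{ib}g_i|)\big],$$
which is $O(\|H\|)$ by Cauchy-Schwarz. Therefore
$$|W^Tg|_\infty\le C\|H\|+2\max_{j,c}|\xi_j^c\cdot V_j(x^{jc})|. \tag{11}$$

*Step 3: the cavity estimate.* Fix $j,c,\tau$, and let $V=V_j(X_\tau^{jc})$, with $g$ taken at time $\tau$. This vector is a deterministic function of $z_j^{c'}$ and $(z_i,\sigma_i(\tau))_{i\ne j}$.

Keep this function fixed, but let the path follow the dynamics in which the couplings $J_{ij}$, $i\ne j$, are removed. The other spins then evolve without reference to site $j$, so $V$ is independent of $\xi_j^c$. By Hoeffding's inequality, the event $\mathcal E=\{|\xi_j^c\cdot V|>\lambda|V|\}$ has probability at most $2e^{-\lambda^2/2}$ under this law.

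The removal is the perturbation $\varepsilon_i=-\sigma_iJ_{ij}\sigma_j$ for $i\ne j$, with $\varepsilon_j=0$. It has $|\varepsilon|\le C$ on $\Omega$, so (5) applies to its density $Z$. For the true dynamics we obtain
$$\mathbb P(\Omega\cap\mathcal E)\le\mathbb E[1_{\mathcal E}Z]^{1/2}\,\mathbb E[1_\Omega Z^{-1}]^{1/2}\le Ce^{-\lambda^2/4}.$$
A union bound over the $4N$ pairs $(j,c)$ shows that the maximum in (11), evaluated at $X_\tau$, has fourth moment at most $CN^{-2}\log^2N$ on $\Omega$.

We now put $x=X_s$ in (10), square, and average. By (9), (11) and Jensen's inequality, the function $\vartheta(s)=\mathbb E[1_\Omega\|H(s,X_s)\|^4]$ satisfies
$$\vartheta(s)\le CN^{-2}\log^2N+C\int_s^td\tau\,\vartheta(\tau).$$
Gronwall's lemma gives the estimate we were after.

**Lemma 3.** *For $f=\sqrt N\,v\cdot m$ with $|v|=1$, we have $\sup_{s,x}|g(s,x)|\le C$ on $\Omega$, and*
$$\mathbb E\big[1_\Omega\|H(s,X_s)\|^4\big]\le CN^{-2}\log^2N\qquad(0\le s\le t).$$

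## 3 Gaussian Statistics at Arbitrary Load

Choose deterministic unit vectors $v_1,\dots,v_n\in\mathbb R^p$ and times $t_1,\dots,t_n$. Let $\mathcal M_k=\sqrt N\,v_k\cdot m(t_k)$. We split $\mathcal M-\mathbb E\mathcal M$ into the thermal and frozen parts
$$\mathcal M^{\rm th}=\mathcal M-\langle\mathcal M\rangle,\qquad\mathcal M^{\rm fr}=\langle\mathcal M\rangle-\mathbb E\mathcal M .$$
Their covariance matrices under $\mathbb E$ are denoted $\mathcal C^{\rm th}$ and $\mathcal C^{\rm fr}$. For centred laws $P,P'$, let $d(P,P')$ be the supremum of $|\int\Phi\,dP-\int\Phi\,dP'|$ over all $C^3$ functions $\Phi$ whose second and third partial derivatives are bounded by one.

We write $g^k,H^k$ for the responses of $\mathcal M_k$, set to zero for $s>t_k$.

### 3.1 Thermal Fluctuations

Let $\mathcal F_s$ be generated by the sample and the path up to time $s$. The martingale $M(s)=\mathbb E[\mathcal M^{\rm th}|\mathcal F_s]$ starts at zero, and jumps by $\mathbf g_i=(g_i^1,\dots,g_i^n)$ when spin $i$ flips. Hence
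$$\mathcal C^{\rm th}=\int_0^{t_*}ds\,\mathbb EQ(s,X_s),\qquad Q_{kl}=\sum_iw_ig_i^kg_i^l. \tag{12}$$
We first show that $Q$ is self-averaging. By (1),
$$\nabla_aQ_{kl}=\sum_i(\nabla_aw_i)g_i^kg_i^l+\sum_i(w_i+\nabla_aw_i)\big(H^k_{ia}g_i^l+g_i^kH^l_{ia}+H^k_{ia}H^l_{ia}\big).$$
Put $\Theta=\max_k\|H^k\|$. Using $|g^k|\le C$, $|g^k|_\infty\le\Theta$ and (M1), we find $|\nabla Q_{kl}|\le C(\Theta+\sqrt N\Theta^2)$. Also $\sum_i|\mathbf g_i|^3\le C\Theta$. Lemmas 2 and 3 therefore give
$$\operatorname{Var}Q_{kl}(s,X_s)\le\frac{C\log^2N}N,\qquad\mathbb E\sum_i|\mathbf g_i|^3\le C\sqrt{\frac{\log N}N}. \tag{13}$$

Let $\Phi_s$ be the convolution of a test function $\Phi$ with the centred Gaussian law of covariance $\int_s^{t_*}\mathbb EQ$. It obeys the same derivative bounds as $\Phi$, and $\partial_s\Phi_s=-\frac12\sum_{kl}\mathbb EQ_{kl}\,\partial_k\partial_l\Phi_s$. Thus
$$\frac d{ds}\langle\Phi_s(M)\rangle=\Big\langle\sum_iw_i\big[\Phi_s(M+\mathbf g_i)-\Phi_s(M)-\mathbf g_i\cdot\partial\Phi_s(M)\big]-\frac12\sum_{kl}\mathbb EQ_{kl}\,\partial_k\partial_l\Phi_s(M)\Big\rangle .$$
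A Taylor expansion and integration over $s$ give, for every sample,
$$d\big(\mathrm{Law}(\mathcal M^{\rm th}|z),\mathcal N(0,\mathcal C^{\rm th})\big)\le C\int_0^{t_*}ds\,\Big\langle\sum_{kl}|Q_{kl}-\mathbb EQ_{kl}|+\sum_i|\mathbf g_i|^3\Big\rangle. \tag{14}$$
By (13), the mean of the right-hand side is $O(N^{-1/2}\log N)$.

### 3.2 Frozen Corrections

For $\tau\in\{0,1\}^N$, let $U(\tau)$ be $\mathcal M^{\rm fr}$ evaluated on the sample $(z_i^{(\tau_i,0)})_i$. Let $x^\tau$ be the corresponding state with all $\pi_i=0$, and put $U=U(\mathbf 0)$. Write $\delta_iU(\tau)$ for the value at $\tau_i=1$ minus the value at $\tau_i=0$. Then $\delta_iU_k(\tau)=(-1)^{\tau_i}g^k_{a_i}(0,x^\tau)$, where the move $a_i$ changes the first bit of $c_i$.

Let $\nu=\int_0^1ds\,\mathrm{Bernoulli}(s)^{\otimes N}$. Differentiating with respect to $s$ shows that
$$U(\mathbf 1)-U(\mathbf 0)=\sum_i\int d\nu(\tau)\,\delta_iU(\tau).$$
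The vector $U(\mathbf 1)$ is centred and independent of $U$. Exchanging $z_i^{(0,0)}$ and $z_i^{(1,0)}$ reverses the sign of $\delta_iU(\tau)$ and turns $U$ into $U+\delta_iU(\mathbf 0)$. For any continuous $\Psi$ these facts give
$$\mathbb E[U_k\Psi(U)]=\frac12\sum_i\int d\nu(\tau)\,\mathbb E\Big[\delta_iU_k(\tau)\big\{\Psi(U+\delta_iU(\mathbf 0))-\Psi(U)\big\}\Big]. \tag{15}$$
Taking $\Psi$ linear, we find $\mathcal C^{\rm fr}=\int d\nu\,\mathbb E\mathcal T(\tau)$, where $\mathcal T_{kl}(\tau)=\frac12\sum_i\delta_iU_k(\tau)\,\delta_iU_l(\mathbf 0)$.

We bound the variance of $\mathcal T_{kl}(\tau)$ by the Efron-Stein inequality, replacing the pair $(z_j^{(0,0)},z_j^{(1,0)})$ by $(z_j^{(0,1)},z_j^{(1,1)})$. This replacement is the move $b_j$ which changes the second bit of $c_j$. It alters $\mathcal T_{kl}(\tau)$ by
$$\frac12\sum_i(-1)^{\tau_i}\big(H^k_{a_ib_j}g^l_{a_i}+g^k_{a_i}H^l_{a_ib_j}+H^k_{a_ib_j}H^l_{a_ib_j}\big).$$
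The factors labelled $k$ are taken at $(0,x^\tau)$, and those labelled $l$ at $(0,0)$. As a vector in $j$, this has length at most $C(\|H^k\|+\|H^l\|+\sqrt N\|H^k\|\|H^l\|)$.

Relabelling the copies preserves both their law and $\Omega$, so Lemma 3 with $s=0$ also holds at $x^\tau$. Consequently
$$\operatorname{Var}\mathcal T_{kl}(\tau)\le\frac{C\log^2N}N,\qquad\mathbb E\sum_i|\delta_iU(\tau)||\delta_iU(\mathbf 0)|^2\le C\sqrt{\frac{\log N}N}.$$
If the first and second partial derivatives of $\Psi$ are bounded by one, expansion of (15) now yields
$$\Big|\mathbb E\Big[U_k\Psi(U)-\sum_l\mathcal C^{\rm fr}_{kl}\,\partial_l\Psi(U)\Big]\Big|\le\frac{C\log N}{\sqrt N}. \tag{16}$$

Let $U'\sim\mathcal N(0,\mathcal C^{\rm fr})$ be independent of $U$, and put $\Psi_k(y)=\mathbb E\,(\partial_k\Phi)(\sqrt s\,y+\sqrt{1-s}\,U')$. Gaussian integration by parts gives
$$\frac d{ds}\mathbb E\Phi(\sqrt s\,U+\sqrt{1-s}\,U')=\frac1{2\sqrt s}\sum_k\mathbb E\Big[U_k\Psi_k(U)-\sum_l\mathcal C^{\rm fr}_{kl}\,\partial_l\Psi_k(U)\Big].$$
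Inserting (16) and integrating over $0<s<1$ shows that $U$ is within distance $O(N^{-1/2}\log N)$ of $U'$.

### 3.3 Magnitude of the Fluctuations and General Result

Lemma 2 bounds all entries of $\mathcal C^{\rm th}$ and $\mathcal C^{\rm fr}$ by $C$. For a lower bound let $f=\sqrt N\,v\cdot m$ with $|v|=1$. By (1),
$$\nabla_a\mathcal Lf=\sum_i(\nabla_aw_i)\nabla_if+(F_aw_{[a]})\nabla_a\nabla_{[a]}f .$$
So $|\nabla\mathcal Lf|\le C$, and Lemma 2 gives $\operatorname{Var}\mathcal Lf(X_\tau)\le C$. Decomposing $f(X_t)-f(X_s)$ into its drift and a martingale, we obtain
$$\big[\mathbb E\operatorname{Var}(f(X_t)|\mathcal F_s)\big]^{1/2}=\Big[4\int_s^td\tau\,\mathbb E\big[(v\cdot\xi_1)^2w_1(X_\tau)\big]\Big]^{1/2}+O(t-s). \tag{17}$$

By exchangeability of the sites, $\mathbb Eh_1^2\le C$. Also $\mathbb E(v\cdot\xi_1)^4\le3$. For a large enough constant $h_0$, the event $|h_1|>h_0$ therefore contributes at most $\frac12$ to $\mathbb E(v\cdot\xi_1)^2=1$. The integrand in (17) is thus at least $\frac12\psi(h_0)$.

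The left-hand side of (17) is largest at $s=0$. Taking $t-s$ to be the minimum of $t$ and a small constant, we conclude that the thermal variance is at least $t/C$. Altogether we have proved:

**Theorem 1.** *Under the assumptions of section 2.1, for every $p\le\alpha_0N$,*
$$\mathbb E\,d\big(\mathrm{Law}(\mathcal M^{\rm th}|z),\mathcal N(0,\mathcal C^{\rm th})\big)+d\big(\mathrm{Law}(\mathcal M^{\rm fr}),\mathcal N(0,\mathcal C^{\rm fr})\big)\le\frac{C\log N}{\sqrt N}.$$
*The deterministic matrices $\mathcal C^{\rm th}$ and $\mathcal C^{\rm fr}$, which may depend on $N$, have entries bounded by $C$, and $\mathcal C^{\rm th}_{kk}\ge t_k/C$.*

By conditioning on the sample, it follows that the pair $(\mathcal M^{\rm th},\mathcal M^{\rm fr})$ is within distance $O(N^{-1/2}\log N)$ of a pair of independent Gaussian vectors.

The power of $N$ is optimal. For $A=0$, $\theta_i=0$ and $\sigma_i(0)=\xi_i^1$, the overlap $m_1(t)$ is an average of independent signs with mean $e^{-t}$. For $t>0$ their skewness produces an error of order $N^{-1/2}$ for $\Phi=\sin$.

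## 4 Description via a Linear Process

### 4.1 The Ornstein-Uhlenbeck Approximation

We now compare the network with the theory of [5], whose ingredients make sense for every $p$. Symbols without a site index refer to a generic site. Let $h^*=\xi\cdot Am^*+\theta$, where
$$\dot m^*=\mathbb E[\xi\phi(h^*)]-m^*,\qquad m^*(0)=\mathbb E[\xi\sigma(0)].$$
Define $q=\sqrt N(m-m^*)$ and
$$\Gamma=\mathbb E[\xi\xi^T\phi'(h^*)],\qquad L=I-\Gamma A,\qquad K=\frac1{\sqrt N}\sum_i\big\{\mathbb E[\xi\phi(h^*)]-\xi_i\phi(h_i^*)\big\}.$$
Let $G(t,s)$ solve $\partial_tG=-L(t)G$ with $G(s,s)=I$. Since $\|\Gamma\|\le\beta$, we have $\|G\|\le C$.

We realise the dynamics with a Poisson clock of rate one at each site. When clock $i$ rings, a number $\upsilon$ is drawn uniformly from $[-1,1]$, and $\sigma_i$ is set to $\operatorname{sgn}(\phi(h_i)-\upsilon)$. A free spin $\sigma_i^*$, started from $\sigma_i(0)$, is set to $\operatorname{sgn}(\phi(h_i^*)-\upsilon)$ at the same moment. Then
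$$d\sigma_i=[\phi(h_i)-\sigma_i]dt+dM_i,\qquad d\sigma_i^*=[\phi(h_i^*)-\sigma_i^*]dt+dM_i^*,$$
with martingales $M_i,M_i^*$. Those at different sites are orthogonal. Moreover $\mathbb E[\xi\sigma^*]=m^*$, so $|m^*|\le1$. Put
$$Y_i(t)=\xi_i\sigma_i^*(t)-m^*(t)+\int_0^tds\,G(t,s)\Gamma(s)A\,[\xi_i\sigma_i^*(s)-m^*(s)],\qquad\hat q=\frac1{\sqrt N}\sum_iY_i. \tag{18}$$
The $Y_i$ are independent, identically distributed and centred. They satisfy $|Y_i|\le C\sqrt p$, and $\mathbb E(v\cdot Y_i)^4\le C|v|^4$ for deterministic $v$.

Differentiating (18) gives
$$d\hat q=-(L\hat q+K)\,dt+\frac1{\sqrt N}\sum_i\xi_i\,dM_i^*,\qquad\hat q(0)=q(0).$$
Thus the thermal mean of $\hat q$ and its sample-averaged thermal covariance $\Xi$ obey
$$\frac d{dt}\langle\hat q\rangle=-L\langle\hat q\rangle-K,\qquad\dot\Xi=-L\Xi-\Xi L^T+2D,\qquad D=\mathbb E\big[\xi\xi^T(1-\sigma^*\phi(h^*))\big]. \tag{19}$$
These are the moment equations of [5]. Here $\Xi(0)=0$, because we count the initial state as part of the sample.

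The true process satisfies
$$dq=-(Lq+K-R)\,dt+\frac1{\sqrt N}\sum_i\xi_i\,dM_i,\qquad R=\frac1{\sqrt N}\sum_i\xi_i[\phi(h_i)-\phi(h_i^*)]-\Gamma Aq. \tag{20}$$
Subtracting the two equations gives
$$q(t)-\hat q(t)=\int_0^tG(t,s)\Big[R\,ds+\frac1{\sqrt N}\sum_i\xi_i\,d(M_i-M_i^*)\Big]. \tag{21}$$

### 4.2 Fluctuations of the Remainder

The remainder $R$ need not be small once $p$ reaches $\sqrt N$. We will show that it is nevertheless almost deterministic. Fix a unit vector $v$, and write $\ell_i=v\cdot\xi_i$. Each moment of $\ell_i$ is bounded independently of $p$. Let
$$\eta_i=h_i-h_i^*=\frac{\xi_i\cdot Aq}{\sqrt N}-\Delta\,\frac{\xi_i\cdot A\xi_i}N\,\sigma_i. \tag{22}$$
The last term is $O(\alpha)$. So on $\Omega$ we have $|\eta|^2\le C(|q|^2+p)$ and $|R|^2\le C(|q|^2+p)$. The vectors $q(0)$, $K$ and $N^{-1/2}\sum_i\xi_iM_i$ all have mean square $O(p)$. Gronwall's lemma applied to (20), together with exchangeability, gives
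$$\mathbb E|q|^2\le Cp,\qquad\mathbb E\eta_1^2\le C\alpha,\qquad\mathbb E[\ell_1^2|\eta_1|]\le C\sqrt\alpha. \tag{23}$$

A ring leaves $\sigma_1$ and $\sigma_1^*$ unequal with probability at most $\frac12\beta|\eta_1|$. Hence
$$\mathbb P(\sigma_1(t)\ne\sigma_1^*(t)\,|\,z)\le C\int_0^tds\,\langle|\eta_1(s)|\rangle. \tag{24}$$
The martingale $M_1-M_1^*$ has bounded jumps, and jumps only at rings before or after which the two spins differ. By orthogonality, (23) and (24), the martingale term in (21) has variance $O(\sqrt\alpha)$ in any fixed unit direction.

Next we apply Lemma 2 to the observable $v\cdot R$. For a move $a$ at site $j$, a Taylor expansion gives
$$\sqrt N\,\nabla_a(v\cdot R)=\nabla_a\big[\ell_j(\phi(h_j)-\phi(h_j^*))\big]+\mathbf e\cdot Ad_a+O\Big(\alpha|\ell_j|+\sum_i|\ell_i|\kappa_{ia}^2\Big), \tag{25}$$
where $\mathbf e=N^{-1}\sum_i\ell_i\phi'(h_i)\xi_i-\Gamma v$. The error $\alpha|\ell_j|$ accounts for including $i=j$ in $\mathbf e$. For each of the three terms in (25) we estimate $N^{-1}\sum_a\mathbb E(\cdot)^2$.

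For the first term, note that $F_a\eta_j=N^{-1/2}(F_a\xi_j)\cdot Aq+O(\alpha)$. By (23), $N^{-1}\sum_a\mathbb E(F_a\eta_{[a]})^2\le C\alpha$. Since $(\phi(h_j)-\phi(h_j^*))^2\le C|\eta_j|$, Cauchy-Schwarz bounds the contribution by $C\sqrt\alpha$.

The second term contributes at most $C\,\mathbb E|\mathbf e|^2$. Let $\mathbf e^*$ be $\mathbf e$ with $h_i$ replaced by $h_i^*$. It is an average of independent centred vectors, so $\mathbb E|\mathbf e^*|^2\le C\alpha$. On $\Omega$ we have $|\mathbf e-\mathbf e^*|^2\le CN^{-1}\sum_i\ell_i^2|\eta_i|$. By (23), the contribution is again $O(\sqrt\alpha)$.

For the third term, $|\xi_i|^2=p$ and $|d_a|^2\le4p$ imply that all row and column sums of $(\kappa_{ia}^2)$ are $O(\alpha)$. By (M2), the contribution is $O(\alpha^2)$.

Thus $\operatorname{Var}(v\cdot R)\le C\sqrt\alpha$ for every unit vector $v$, and (21) gives
$$\operatorname{Var}\big[v\cdot(q-\hat q)\big]\le C\sqrt\alpha. \tag{26}$$

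### 4.3 The Systematic Shift

By (21), $\mathbb Eq(t)=\int_0^tds\,G(t,s)\,\mathbb ER(s)$. To evaluate this, define
$$\rho_i(y)=\phi(h_i^*+y)-\phi(h_i^*)-\phi'(h_i^*)y,\qquad|\rho_i(y)|\le C\min(|y|,y^2).$$
Inserting (22) into $R$ gives
$$\frac{v\cdot\mathbb ER}{\sqrt N}=\frac{\mathbb E[\mathbf e^*\cdot Aq]}{\sqrt N}-\frac\Delta N\,\mathbb E\big[\ell_1\phi'(h_1^*)(\xi_1\cdot A\xi_1)\sigma_1\big]+\mathbb E[\ell_1\rho_1(\eta_1)]. \tag{27}$$
The first two terms are $O(\alpha)$. The third is at most $C\,\mathbb E[|\ell_1||\eta_1|^{3/2}]=O(\alpha^{3/4})$ in modulus, by Hölder's inequality. Hence $|\mathbb Eq|^2\le CN\alpha^{3/2}$. Adding the sum of (26) over an orthonormal basis, we get
$$\mathbb E|q-\hat q|^2\le CN\alpha^{3/2}. \tag{28}$$
With this improvement on (23) we return to the three terms of (27).

In the first, replacing $q$ by $\hat q$ costs $O(\alpha^{1/2}\alpha^{3/4})$. By independence of the sites, what remains is $N^{-1}\mathbb E[\ell\phi'(h^*)\,\xi\cdot AY]$.

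In the second, replacing $\sigma_1$ by $\sigma_1^*$ costs $O(\alpha^{3/2})$, by (23) and (24).

In the third, let $\hat\eta=N^{-1}\xi_1\cdot A\sum_{j\ne1}Y_j$. Given site 1, this is a sum of independent centred terms. With $\Sigma=\mathbb E[YY^T]$, which has norm at most $C$, we therefore have
$$\mathbb E\hat\eta^4\le C\alpha^2,\qquad\mathbb E[\hat\eta^2|z_1]=\frac{N-1}{N^2}\,\xi_1\cdot A\Sigma A^T\xi_1 .$$
The difference $\epsilon=\eta_1-\hat\eta$ equals $N^{-1/2}\xi_1\cdot A(q-\hat q)+O(\alpha)$. Exchangeability, the definition of $\Omega$ and (28) give $\mathbb E\epsilon^2\le C\alpha^{3/2}$.

Expanding $\rho_1$ around $\hat\eta$, and using $|\rho_1'(y)|\le C\min(1,|y|)$ and $\min(|\epsilon|,\epsilon^2)\le|\epsilon|^{5/3}$, we find
$$\big|\rho_1(\eta_1)-\tfrac12\phi''(h_1^*)\hat\eta^2\big|\le C\big(|\hat\eta|^3+|\hat\eta||\epsilon|+|\epsilon|^{5/3}\big).$$
After multiplication by $|\ell_1|$, the right-hand side has mean $O(\alpha^{5/4})$ by Hölder's inequality.

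Collecting terms, and using $\alpha/N\le\alpha^2$, we see that (27) equals $N^{-1}v\cdot\mathcal B+O(\alpha^{5/4})$, where
$$\mathcal B=\mathbb E\Big[\xi\Big\{\phi'(h^*)\,\xi\cdot A(Y-\Delta\,\xi\sigma^*)+\tfrac12\phi''(h^*)\,\xi\cdot A\Sigma A^T\xi\Big\}\Big],\qquad|\mathcal B|\le Cp. \tag{29}$$
The first term describes the reaction of the network to a spin's own history, and the second the variance of the interference in its local field. Both involve only a single free spin. Together with (26) this proves:

**Theorem 2.** *Under the assumptions of section 2.1, for every deterministic unit vector $v$ and every $t\le t_*$,*
$$\mathbb E\Big[\big(v\cdot[q(t)-\mathbb Eq(t)-\hat q(t)]\big)^2\Big]\le C\Big(\frac pN\Big)^{1/2},$$
$$\Big|\mathbb Em(t)-m^*(t)-\frac1N\int_0^tds\,G(t,s)\mathcal B(s)\Big|\le C\Big(\frac pN\Big)^{5/4}.$$

The first bound is preserved by conditional averaging. Hence, for $t_k\ge t_l$,
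$$\mathcal C^{\rm th}_{kl}=v_k\cdot G(t_k,t_l)\Xi(t_l)v_l+O(\alpha^{1/4}),\qquad\mathbb E\big(\mathcal M_k^{\rm fr}-v_k\cdot\langle\hat q(t_k)\rangle\big)^2=O(\alpha^{1/2}).$$
For all $p=o(N)$, therefore, the Gaussian laws of Theorem 1 are asymptotically those prescribed by (19), and the frozen correction is given by (19) sample by sample. The only new effect is the deterministic shift $\mathbb Eq=O(p/\sqrt N)$, which tends to zero for $p=o(\sqrt N)$.

## 5 Application to the Hopfield Model

We consider the retrieval of pattern one. Let $\theta_i=0$, $\Delta=1$ and $\sigma_i(0)=\xi_i^1s_i$, where the signs $s_i$ are independent of the patterns and have mean $m_0\in(0,1]$. With the next section in mind, we first allow any block matrix $A=1\oplus B$.

Then $m^*=(\bar m,0,\dots,0)$, where $d\bar m/dt=\phi(\bar m)-\bar m$ and $\bar m>0$. Also $\Gamma=\chi I$ with $\chi=\phi'(\bar m)$, so
$$G(t,s)=\exp\Big[-(t-s)I+A\int_s^t\chi\Big].$$
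The process $s^*=\xi^1\sigma^*$ is independent of $\xi$ and has mean $\bar m$. By (18), $Y$ is the centred version of $\xi^1\mathcal S\xi$, where
$$\mathcal S(t)=s^*(t)I+\int_0^td\tau\,\chi(\tau)s^*(\tau)\,G(t,\tau)A. \tag{30}$$
The centring affects only the first component. Since $\phi'$ is even and $\phi''$ is odd, (29) becomes
$$\mathcal B_1=\chi\operatorname{Tr}\big[A(\mathbb E\mathcal S-\bar mI)\big]+\tfrac12\phi''(\bar m)\,\mathbb E\operatorname{Tr}\big[A\mathcal S\mathcal S^TA^T\big]+O(1). \tag{31}$$

### 5.1 The Threshold $p\asymp\sqrt N$

For the Hopfield model $A=I$, so $\mathcal S$ is a scalar. It obeys $d\mathcal S=[\phi(\bar m)-(1-\chi)\mathcal S]dt+\xi^1dM^*$. Its mean $r$ and variance $\varsigma$ therefore solve
$$\dot r=\phi(\bar m)-(1-\chi)r,\qquad\dot\varsigma=2[1-\bar m\phi(\bar m)]-2(1-\chi)\varsigma,$$
with $r(0)=m_0$ and $\varsigma(0)=1-m_0^2$. Theorem 2 gives
$$\mathbb Eq_1(t)=\frac p{\sqrt N}\Big[\lambda(t)+O\big(\alpha^{1/4}+p^{-1}\big)\Big],$$
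$$\lambda(t)=\int_0^tds\,e^{-\int_s^t(1-\chi)}\Big[\chi(r-\bar m)+\tfrac12\phi''(\bar m)(r^2+\varsigma)\Big](s).$$

We have $\lambda(0)=0$ and $\dot\lambda(0)=\frac12\phi''(m_0)<0$, so $\lambda(t)<0$ for small $t>0$. At such times, if $p/\sqrt N\to c>0$, the variable $q_1$ is displaced from the prediction of [5] by $c\lambda(t)\ne0$. If $\sqrt N\ll p\ll N$, it tends to $-\infty$ in probability. The condition $p=o(\sqrt N)$ for dropping the shift is therefore sharp.

As a check, let $\beta>1$ and let $t\to\infty$ in the formula for $\lambda$. The terms $\chi(r-\bar m)$ and $\frac12\phi''(\bar m)\varsigma$ cancel in the limit, leaving
$$\lambda(\infty)=\frac{\phi''(\bar m)\,\bar m^2}{2(1-\chi)^3}.$$
This is the coefficient of $\alpha$ in the replica-symmetric retrieval overlap of [2].

### 5.2 The Threshold $p\asymp N$

Now let $A=I$ and $p/N\to\alpha>0$. At time zero, $\xi_1^1h_1$ is the sum of $N^{-1}\sum_{j\ne1}s_j$ and $N^{-1}$ times a sum of $(p-1)(N-1)$ independent symmetric signs. These signs are independent of the $s_j$. With $\zeta$ a standard Gaussian variable, it follows that
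$$4\,\mathbb Ew_1(X_0)\to2\big[1-m_0\,\mathbb E\phi(m_0+\sqrt\alpha\,\zeta)\big].$$
On $\Omega$ we have $\sum_i[w_i(X_\tau)-w_i(X_0)]^2\le C|\sigma(\tau)-\sigma(0)|^2$, and the right-hand side has mean at most $CN\tau$. Equation (17), with $s=0$ and $v=(1,0,\dots,0)$, thus gives the thermal variance of $q_1$ as $N\to\infty$:
$$\mathcal C^{\rm th}(t)=2t\big[1-m_0\,\mathbb E\phi(m_0+\sqrt\alpha\,\zeta)\big]+O(t^{3/2})+o(1).$$
In contrast, (19) gives $\Xi_{11}(t)=2t[1-m_0\phi(m_0)]+O(t^2)$. For $y\ne0$,
$$\phi(m_0+y)+\phi(m_0-y)=\frac{2\sinh2\beta m_0}{\cosh2\beta m_0+\cosh2\beta y}<2\phi(m_0).$$
Hence $\liminf_N\mathcal C^{\rm th}(t)>\Xi_{11}(t)$ for all sufficiently small $t>0$. At any positive load the thermal fluctuations are still Gaussian, but at short times they are strictly larger than the Ornstein-Uhlenbeck prediction. The condition $p=o(N)$ is therefore sharp as well.

## 6 Application to a Model without Detailed Balance

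Keep the thresholds and initial state of section 5, and take $A=1\oplus B$ with $B$ the cyclic shift on $p-1$ coordinates. This network stores one static pattern together with a long periodic sequence. Since $\|A\|=1$, Theorems 1 and 2 apply.

We have $\operatorname{Tr}B^k=0$ unless $p-1$ divides $k$. Expanding the exponential $G$ in (30) therefore shows that
$$\operatorname{Tr}[A(\mathcal S-s^*I)]=O(1),\qquad\operatorname{Tr}\mathcal S=ps^*+O(1).$$
The reaction term in (31) is thus only $O(1)$. Since $A$ is orthogonal,
$$\operatorname{Tr}[A\mathcal S\mathcal S^TA^T]=\operatorname{Tr}[\mathcal S\mathcal S^T]\ge\frac{(\operatorname{Tr}\mathcal S)^2}p=p+O(1).$$
Because $\phi''(\bar m)<0$, Theorem 2 gives, for $1\ll p\ll N$,
$$\mathbb Eq_1(t)\le-\frac p{2\sqrt N}\Big[\int_0^tds\,e^{-\int_s^t(1-\chi)}\,|\phi''(\bar m(s))|+o(1)\Big].$$
Here the shift impairs retrieval at every fixed time $t>0$. It exceeds both the thermal and the frozen fluctuations as soon as $p\gg\sqrt N$.

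## 7 Discussion

We have shown that the division of finite size effects into Gaussian thermal fluctuations and Gaussian frozen corrections holds at every bounded load, with or without detailed balance, at positive temperature and on finite time-scales. There are three regimes. For $p\ll\sqrt N$ the theory of [5] holds unchanged. For $\sqrt N\lesssim p\ll N$ it must be supplemented by a deterministic shift, given to leading order by (29). For $p\asymp N$ the effects remain Gaussian and of order $N^{-1/2}$, but in general their covariance changes.

At saturation our Gaussian laws are centred at the exact mean and have the exact finite-$N$ covariances. We have not proved that these converge for any particular sequence of matrices $A$, nor expressed them through the path integral order parameters. The representation (12) is a natural starting point for doing so. Our constants also deteriorate as $\beta$ or $t_*$ grows, so the zero temperature escape processes of [5] lie outside the present results.

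## References

1. J. J. Hopfield, Proc. Natl. Acad. Sci. USA 79 (1982) 2554.
2. D. J. Amit, H. Gutfreund and H. Sompolinsky, Phys. Rev. Lett. 55 (1985) 1530.
3. A. C. C. Coolen, *Statistical mechanics of recurrent neural networks II. Dynamics*, arXiv:cond-mat/0006011.
4. H. Rieger, M. Schreckenberg and J. Zittartz, J. Phys. A 21 (1988) L263.
5. A. Castellanos, A. C. C. Coolen and L. Viana, *Finite size effects in separable recurrent neural networks*, arXiv:cond-mat/9803386.
6. T. G. Kurtz, J. Appl. Probab. 8 (1971) 344.
7. P. Dai Pra and F. den Hollander, J. Stat. Phys. 84 (1996) 735; F. Collet and P. Dai Pra, arXiv:1111.3587.
8. B. Gentz, Ann. Probab. 24 (1996) 1809.
9. A. Bovier and V. Gayrard, *An almost sure central limit theorem for the Hopfield model*, Markov Process. Related Fields 3 (1997) 151.
10. P. Eichelsbacher and B. Martschink, arXiv:1303.5252; S. Lee, N. Deb and S. Mukherjee, arXiv:2503.21152.
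11. M. Grunwald, Probab. Theory Related Fields 106 (1996) 187; M. Celentano, C. Cheng and A. Montanari, arXiv:2112.07572.
12. Y. Dandi, D. Gamarnik, F. Pernice and L. Zdeborová, arXiv:2603.14573.
13. M. Arnese and K. Hu, arXiv:2604.05234.
14. S. Chatterjee, Ann. Probab. 36 (2008) 1584; Probab. Theory Related Fields 143 (2009) 1.
15. D. Bakry and M. Émery, *Diffusions hypercontractives*, Séminaire de Probabilités XIX (1985) 177.
16. S. Wang, arXiv:2608.22159; G. Genovese, D. Mikulincer and A. Piana, arXiv:2612.32699.
17. M. Mézard, G. Parisi and M. A. Virasoro, *Spin Glass Theory and Beyond* (World Scientific, 1987).
18. A.-S. Sznitman, *Topics in propagation of chaos*, Lecture Notes in Math. 1464 (1991) 165.
19. R. Vershynin, *High-Dimensional Probability* (Cambridge University Press, 2018), Theorem 4.4.5.
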